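# Total variation and other local sparsity priors are asymptotically Gaussian in dimension two and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study priors proportional to $\exp(-\frac\alpha2\Phi_N)$ on $N^d$ pixels, $d\ge2$, with zero boundary values. Here $\Phi_N$ is an $\ell^p$ penalty, $0<p<2$, on bounded local filters that annihilate polynomials of degree less than $k$ and control the $k$-th differences. Isotropic total variation is the main example. After normalization, the prior lies within $CN^{-\epsilon}$ of a Gaussian in the Ky Fan metric of a negative Sobolev space. For finitely many independent linear measurements with Gaussian noise, and for every parameter choice $\alpha=\alpha_N$ bounded away from zero, the conditional mean lies within $CN^{-\epsilon}$ of a linear estimator. For fixed shift-invariant filters we identify the Gaussian limit and the quadratic Tikhonov functional that describes the limits of the conditional mean.

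**Overview.** 1. Introduction. 2. A convergence theorem. 3. Convergence rates. 4. Examples.

## 1 Introduction

> **Starting question.** Replace the wavelet penalty by a sparsity penalty that couples only nearby pixels, such as total variation. Can $\alpha$ be adapted to the discretization so that the prior stays non-Gaussian and the conditional mean keeps edges?

Gerth and Ramlau [7] treat Tikhonov regularization with sparsity constraints as Bayesian estimation. One of their reasons for choosing a Besov prior is its discretization invariance [9]. Their rule for $\alpha$ is allowed to depend on the number of unknowns. We show that this freedom cannot rescue any local penalty of the following kind.

### The model

Fix $d\ge2$, $k\ge1$ and $0<p<2$. Let $D=(0,1)^d$ and $\Lambda=\{1,\dots,N\}^d$. Let $V$ be the space of functions on $\mathbb Z^d$ that vanish off $\Lambda$. Its elements are images with $n=N^d$ pixels.

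We write $\nabla^jw=(\nabla^\gamma w)_{|\gamma|=j}$ for forward differences, $\partial^ju$ for the corresponding derivatives, and $\|\cdot\|$ for the $\ell^2(\mathbb Z^d)$ norm. Distances between sites, and the balls $B(x,r)$, refer to the maximum norm.

Fix $J$, $M$, $K$ and $R\ge k$. For each $e=(x,i)\in\mathbb Z^d\times\{1,\dots,J\}$ we are given a linear filter $w\mapsto L_ew\in\mathbb R^M$ with these properties:

- **(F1)** $|L_ew|\le K\max|w|$, where the maximum is over the *stencil* $x+\{0,\dots,R\}^d$.
- **(F2)** $L_e$ annihilates polynomials of degree less than $k$.
- **(F3)** $|\nabla^kw(x)|^2\le K\sum_i|L_{x,i}w|^2$.

Unless stated otherwise, the filters may depend arbitrarily on $x$ and $N$. The constants $c,C$ depend on $d,k,p,J,M,K,R$, and $N$ is large. The penalty is the Riemann sum
$$\Phi_N(u)=N^{-d}\sum_e|N^kL_eu|^p .$$
Isotropic total variation is the case $p=k=J=1$, $L_xu=\nabla u(x)$.

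Let $U_N$ have density proportional to $\exp(-\frac{\alpha_N}2\Phi_N)$ on $V$. We view it as a step function on $D$. For $w\in V$ let $Iw$ be the step function with pixel values $N^{d/2-k}w(x)$. Then $\|Iw\|_{L^2}=N^{-k}\|w\|$, and the $k$-th difference quotients of $Iw$ have $L^2$ norm $\|\nabla^kw\|$. By scaling,
$$U_N=\theta_N\,I\phi,\qquad \theta_N=(2/\alpha_N)^{1/p}\,n^{1/p-1/2},\tag{1}$$
where $\phi$ has density proportional to $\exp(-\sum_e|L_e\phi|^p)$ on $V$. Let $\Sigma_N$ be the covariance operator of $I\phi$ on $L^2(D)$.

### Bayes' formula and the Ky Fan metric

Let $A:L^2(D)\to\mathbb R^m$ be bounded, linear and onto. The data are $y=Au+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I_m)$. The posterior density on $V$ is proportional to
$$\exp\Big(-\tfrac1{2\sigma^2}\big(|Au-y|^2+\alpha_N\sigma^2\Phi_N(u)\big)\Big).$$
Its maximizers are the Tikhonov solutions. We denote its mean by $u_N^{\rm cm}$.

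**Definition.** The Ky Fan distance between two random elements of a normed space is
$$\rho_K(X_1,X_2)=\inf\{\epsilon>0:\mathbb P(\|X_1-X_2\|>\epsilon)<\epsilon\}.$$

Chebyshev's inequality gives $\rho_K^3\le\mathbb E\|X_1-X_2\|^2$. We use the norm of $H^{-\tau}(\mathbb R^d)$ for a fixed $\tau>\max(0,d/2-k)$.

### Earlier work

Lassas and Siltanen [10] found the Gaussian limit of the total variation prior for $d=1$. There the increments are independent apart from one constraint. This structure is absent for $d\ge2$.

In statistical mechanics, Gaussian limits are known for uniformly convex potentials of first differences [11] and of the Laplacian [15]. Biskup and Spohn [3] treated Gaussian mixtures with weights bounded above and below. Brydges and Spencer [4] and Ye [17] studied certain subquadratic potentials.

The closest result is that of Armstrong and Wu [2]. They obtain the Gaussian free field for the real-valued solid-on-solid model on $\mathbb Z^d$, the whole-space counterpart of anisotropic total variation. To my knowledge, these works do not cover isotropic total variation, the full range $0<p<2$, higher-order sparsity penalties, or position-dependent filters. The rate in Section 3 and the results on the conditional mean also appear to be new.

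Several tools are borrowed:

- the reduction to a Gaussian field with random weights [3];
- the positive correlation of these weights [5, 14];
- subadditive cell problems [6, 1];
- hole filling [16].

Lemma 12 is in the spirit of Newman's central limit theorem [12]. What drives the proof is the homogeneity of the penalty, which gives two sum rules (Lemma 2). The first excludes a phase transition of the weights. The second makes the conditional covariance concentrate.

### Gaussian mixtures

There is a positive continuous density $\rho$ on $(0,\infty)$, one-sided stable of index $p/2$, with
$$e^{-|z|^p}=\int_0^\infty e^{-t|z|^2/2}\rho(t)\,dt .$$
All its negative moments are finite.

Let $\mathcal I$ be a finite set and $W$ a subspace of $(\mathbb R^M)^{\mathcal I}$. Give $(z,t)\in W\times(0,\infty)^{\mathcal I}$ the density proportional to $\exp(-\frac12\sum t_e|z_e|^2)\prod\rho(t_e)$. Then $z$ has density proportional to $\exp(-\sum|z_e|^p)$. Given $t$, it is centred Gaussian with covariance $S^W(t)$, where
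$$h\cdot S^W(t)h=\max_{z\in W}\Big(2h\cdot z-\sum_et_e|z_e|^2\Big).\tag{2}$$
So $S^W(t)$ increases with $W$ and decreases with $t$, and its diagonal blocks satisfy $S^W_{ee}\le 1/t_e$. Let $\pi_W$ be the law of $t$. We write $\preceq$ for stochastic order, which is equivalent to the existence of a coordinatewise monotone coupling.

**Lemma 1** (adapted from [5, 14]).

(a) *Reweighting $\pi_W$ by a nonnegative, integrable, decreasing function gives a stochastically smaller law.*

(b) *If $W\subset W'$, then $\pi_{W'}\preceq\pi_W$, and each $|z_e|$ is stochastically larger under $W'$.*

*Proof.* The density of $\pi_W$ is proportional to $\Delta_W(t)^{-1/2}\prod\rho(t_e)$, where $\Delta_W$ is the determinant of the form $\sum t_e|z_e|^2$ on $W$. We have $\partial_e\log\Delta_W=\operatorname{tr}S^W_{ee}$, which decreases in $t$. Hence the density is log-supermodular. By the FKG inequality [8], decreasing functions are then positively correlated, which is (a).

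The same formula shows that $(\Delta_W/\Delta_{W'})^{1/2}$ is decreasing. So (a) gives a coupling with $t'\le t$, and then $S^{W'}(t')\ge S^W(t)$. Anderson's inequality says that a larger covariance lowers the Gaussian measure of every symmetric convex set. This proves (b). ∎

**Lemma 2** (sum rules).

(a) *If $W\subset W'$, then*
$$\sum_e\big(\mathbb E_{W'}e^{-t_e/2}-\mathbb E_We^{-t_e/2}\big)\le(\dim W'-\dim W)/p .$$

(b) *Let $v(t)=h\cdot S^W(t)h$ and $\Psi(t)=\mathbb E[\sum_e|z_e|^p\mid t]$. Then $\operatorname{Cov}(v,\Psi)\le\frac2p\,\mathbb Ev$.*

*Proof.* Multiply $\sum|z_e|^p$ by a parameter, rescale $z$, and differentiate. This gives
$$\mathbb E\sum_e|z_e|^p=\frac{\dim W}p,\qquad \operatorname{Cov}\Big((h\cdot z)^2,\sum_e|z_e|^p\Big)=\frac2p\,\mathbb E(h\cdot z)^2 .$$

(a) We have $\mathbb E[e^{-t_e/2}\mid z]=F(|z_e|^p)$ with $F(s)=\exp(s-(1+s^{2/p})^{p/2})$, and $0\le F'\le1$. By Lemma 1(b), the $e$-th term is therefore at most $\mathbb E_{W'}|z_e|^p-\mathbb E_W|z_e|^p$. Now sum over $e$.

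(b) Given $t$, write $z_e=(h\cdot z)c+z'$ with $z'$ Gaussian and independent of $h\cdot z$. By Anderson's inequality, $\mathbb E|sc+z'|^p$ increases with $|s|$. So the conditional covariance of $(h\cdot z)^2$ and $|z_e|^p$ is nonnegative. The law of total covariance gives the claim. ∎

We apply this to $W_N=\{(L_ew)_{e\in\mathcal I}:w\in V\}$, where $\mathcal I$ contains the indices with $x\in B(0,2N)$. Outside $\mathcal I$ we add independent weights with density $\rho$, and we call the resulting law $\pi_N$. Comparison with the zero space and the full space gives
$$\pi^-\preceq\pi_N\preceq\pi^+ .\tag{3}$$
Here $\pi^+$ and $\pi^-$ are the i.i.d. laws with densities $\rho$ and $c\,t^{-M/2}\rho$.

For a set $Z$ of sites put $Q_Z(w)=\sum_{x\in Z}\sum_it_{x,i}|L_{x,i}w|^2$, and let $Q=Q_{\mathbb Z^d}$. The conditional covariance $\Sigma_N^t$ of $I\phi$ satisfies $\mathbb E\Sigma_N^t=\Sigma_N$ and
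$$\langle f,\Sigma_N^tf\rangle=\max_{w\in V}\big(2\langle f,Iw\rangle-Q(w)\big)=\max_{0\ne w\in V}\frac{\langle f,Iw\rangle^2}{Q(w)} .\tag{4}$$

## 2 A convergence theorem

For a positive definite matrix $\mathbf a$ put $\mathcal E(u)=\int_D\partial^ku\cdot\mathbf a\,\partial^ku$. Define the operator $\Sigma$ on $L^2(D)$ by
$$\langle f,\Sigma f\rangle=\max_{u\in H_0^k(D)}\big(2\langle f,u\rangle-\mathcal E(u)\big).$$

**Theorem 3.** *Assume (F1)–(F3), and let $L_{x,i}w=L_i(w(x+\cdot))$ with $L_i$ independent of $N$. There is a positive definite matrix $\mathbf a$, depending only on $p$ and the filters, such that the following hold.*

(a) *There are couplings of $U_N/\theta_N$ with a centred Gaussian field $G$ of covariance $\Sigma$ for which $\rho_K(U_N/\theta_N,G)\to0$.*

(b) *Let $\inf\alpha_N>0$ and $\theta_N\to\theta\in[0,\infty]$. For all data $y$, the conditional means $u_N^{\rm cm}$ converge in $L^2(D)$ to the minimizer of*
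$$|Au-y|^2+(\sigma/\theta)^2\,\mathcal E(u),\qquad u\in H_0^k(D).$$
*For $\theta=0$ this means $u=0$. For $\theta=\infty$ it means the solution of $Au=y$ with least $\mathcal E$.*

Thus the prior has a nonzero limit in law exactly when $\alpha_N/n^{1-p/2}$ has a positive finite limit, and then the limit is Gaussian. In all cases of (b) the limiting reconstruction is linear in $y$ and has no jumps.

The main idea of the proof is to homogenize the random form $Q$. This section proves $\Sigma_N\to\Sigma$. The proof is finished at the end of Section 3.

### Stiff sites and cut-offs

The weights may have infinite mean, so large weights need separate treatment. Fix $T$ so large that $J\int_T^\infty\rho\le\frac12(2R+1)^{-d}$. Call a site $x$ *stiff* if $\max_it_{x,i}>T$. Join two stiff sites if their stencils meet, and call the connected components *clusters*. For a cluster $\mathcal C$ let $\bar{\mathcal C}$ be the union of its stencils. These sets are pairwise disjoint.

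Let $s(z)$ be $R+k+1$ plus the diameter of the cluster of the site $z$. The diameter counts as zero if $z$ is not stiff. Put
$$\omega(x)=\sum_zs(z)^{d+2k+2}\,\mathbf 1\{|x-z|\le2s(z)\},\qquad\lambda(x)=\min_it_{x,i}.$$
Both increase with $t$, and $\omega\ge1$. Call a ball *regular* if the averages of $\omega^{2d}$ and of $\lambda^{-2d}$ over it are both at most $C_0$.

**Lemma 4.** *Under any law between $\pi^-$ and $\pi^+$, all clusters are finite, and $\omega(x)$ and $1/\lambda(x)$ have bounded moments of every order. For a suitable $C_0$, a ball of radius $r$ is regular with probability at least $1-C_qr^{-q}$, for every $q$.*

*Proof.* By monotonicity we may use $\pi^+$ for $\omega$ and $\pi^-$ for $\lambda$. Counting self-avoiding paths shows that the cluster of $z$ has diameter at least $jR$ with probability at most $2^{-j}$. Together with the negative moments of $\rho$, this gives the moment bounds.

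Now delete from $\omega$ the terms with $s(z)>\sqrt r$. This changes $\omega$ on the ball with probability $O(r^{-q})$ for every $q$. The truncated field has range of dependence $C\sqrt r$. Split the ball into residue classes, each consisting of at least $cr^{d/2}$ independent sites. By the Marcinkiewicz–Zygmund inequality, the centred average of the $2d$-th powers has $L^q$ norm at most $C_qr^{-d/4}$. Markov's inequality finishes the proof for $\omega$. The field $\lambda$ needs no truncation. ∎

Let $P_zw$ be the polynomial of degree less than $k$ whose differences of order less than $k$ agree with those of $w$ at $z$. Summation along lattice paths gives, for every cube $B\ni z$ of side $s$,
$$\max_B|w-P_zw|\le Cs^k\max_B|\nabla^kw| .\tag{5}$$
In particular, (F1) and (F2) give $|L_ew|\le C\max|\nabla^kw|$ over the stencil.

Give each cluster a base point $z_{\mathcal C}$, normally its lexicographically first site. When we work in $\Lambda$ and $\bar{\mathcal C}\not\subset\Lambda$, we instead take $z_{\mathcal C}$ within distance $k$ of $\bar{\mathcal C}$ such that $z_{\mathcal C}+\{0,\dots,k\}^d$ misses $\Lambda$. Define
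$$\Pi_{\mathcal C}w=(w-P_{z_{\mathcal C}}w)\mathbf 1_{\bar{\mathcal C}},\qquad\mathcal Rw=w-\sum_{\mathcal C}\Pi_{\mathcal C}w .$$
These linear maps preserve $V$. Moreover $L_e\mathcal Rw=0$ at every stiff site.

For $z\in\mathcal C$ and $s=s(z)$, inequality (5) gives
$$|\Pi_{\mathcal C}w|\le Cs^k\max_{B(z,s)}|\nabla^kw| .\tag{6}$$
At the other sites $t_e\le T$. So (6) and the definition of $\omega$ give the next lemma.

**Lemma 5.**

(a) *We have $Q(\mathcal Rw)+\|w-\mathcal Rw\|^2\le C\sum_x\omega(x)|\nabla^kw(x)|^2$. If only some of the $\Pi_{\mathcal C}w$ are subtracted, the same bound holds for the energy at the non-stiff sites.*

(b) *If $|\nabla^kw(z)|\le\epsilon(1+|x-z|)$ for all $z$, then $Q_{\{x\}}(\mathcal Rw)+|w(x)-\mathcal Rw(x)|^2\le C\epsilon^2\omega(x)$.*

At scale $r$ we use the normalized norms
$$\|w\|_{q,Z}=\Big(r^{-d}\sum_Z|w|^q\Big)^{1/q},\qquad[w]_Z=\sum_{j<k}r^{j-k}\|\nabla^jw\|_{q_+,Z},\qquad\frac1{q_\pm}=\frac12\mp\frac1{4d}.$$
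Let $Z$ be a cube or a cubical annulus of fixed shape and of size comparable to $r$. Such an annulus is connected because $d\ge2$. Choose $P$ of degree less than $k$ so that all differences of $w-P$ of order less than $k$ have mean zero on $Z$. The lattice Sobolev–Poincaré inequality, Hölder's inequality and (F3) give
$$[w-P]_Z\le C\|\nabla^kw\|_{q_-,Z},\qquad r^d\|\nabla^kw\|_{q_-,Z}^2\le K\|\lambda^{-1}\|_{2d,Z}\,Q_Z(w).\tag{7}$$
One may take $P=0$ if $w$ vanishes on a subcube of $Z$ of side comparable to $r$. The underlying embedding $W^{1,q_-}\subset L^{q_+}$ is compact.

**Lemma 6** (cut-off). *Let $\eta:\mathbb Z^d\to[0,1]$ satisfy $|\nabla^j\eta|\le C_\eta r^{-j}$ for $1\le j\le k$, with $r$ large. Let $Z$ be the $\sqrt r$-neighbourhood of $\{\nabla\eta\ne0\}$. Suppose $Z$ lies in a regular ball of radius between $r$ and $6r$. Then for every $w$ there is a function $w^\eta$, equal to $\eta w$ off $Z$, with*
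$$L_ew^\eta=\eta_eL_ew+\zeta_e,\qquad0\le\eta_e\le1,\qquad\sum_et_e|\zeta_e|^2\le Cr^d[w]_Z^2 .$$
*Here $C$ also depends on $C_\eta$. For $x\notin Z$ we have $\eta_e=\eta(x)$ and $\zeta_e=0$. If $w\in V$, then $w^\eta\in V$.*

*Proof.* For each cluster pick $z\in\mathcal C$ and put $\eta_{\mathcal C}=\eta(z)$. Define
$$w^\eta=\eta w-\sum_{\mathcal C}\Pi_{\mathcal C}\big((\eta-\eta_{\mathcal C})w\big).$$
A cluster contributes only if $B(z,2s(z))$ meets $\{\nabla\eta\ne0\}$. On a regular ball $\omega\le Cr^{1/2}$, so such a cluster has $s(z)\le Cr^{1/12}$. Hence all corrections, and all sites used to estimate them below, lie in $Z$.

On $\bar{\mathcal C}$ the function $w^\eta$ is $\eta_{\mathcal C}w$ plus a polynomial of degree less than $k$. So at stiff sites we take $\eta_e=\eta_{\mathcal C}$ and $\zeta_e=0$. At the other sites we take $\eta_e=\eta(x)$, which leaves
$$\zeta_e=L_e\big((\eta-\eta(x))w\big)-\sum_{\mathcal C}L_e\Pi_{\mathcal C}\big((\eta-\eta_{\mathcal C})w\big).$$

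Put $H(x)=\sum_{j<k}r^{j-k}\max_{B(x,1)}|\nabla^jw|$. On the lattice we also have $r^{-1}|\nabla^kw|\le CH$. The discrete Leibniz rule therefore gives
$$\big|\nabla^k\big((\eta-\eta(z))w\big)(x)\big|\le C(1+|x-z|)H(x).$$
By (5) and (6), $\sum t_e|\zeta_e|^2\le C\sum\omega H^2$, where the sum is over the sites within $Cr^{1/12}$ of $\{\nabla\eta\ne0\}$. Hölder's inequality with $\frac1{2d}+\frac2{q_+}=1$ completes the proof. ∎

**Lemma 7** (a priori bounds).

(a) *With $r=N$, we have $\|\Sigma_N^t\|\le C\|\lambda^{-1}\|_{2d,B(0,2N)}$.*

(b) *For a linear functional $F$ on $V$ let $\|F\|_*=\max_{w\ne0} F(w)/\|\nabla^kw\|$. Then $\mathbb EF(\phi)^2\le C\|F\|_*^2$.*

(c) *For every $\tau>\max(0,d/2-k)$ we have $\mathbb E\|I\phi\|^2_{H^{-\tau}}\le C_\tau$.*

(d) *For every bounded surjection $A:L^2(D)\to\mathbb R^m$ there is $c_A>0$ such that $A\Sigma_N^tA^*\ge c_A$ whenever $N$ is large and $B(0,2N)$ is regular. In particular, $\liminf\langle f,\Sigma_Nf\rangle>0$ for $f\ne0$.*

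*Proof.* (a) Apply (7) with $P=0$. For $w\in V$ it gives
$$\|Iw\|_{L^2}\le CN^{d/2}\|\nabla^kw\|_{q_-,B(0,2N)} .\tag{8}$$
Now use the second part of (7) and formula (4).

(b) Write $F(w)=\sum g\cdot\nabla^kw$ with $\|g\|=\|F\|_*$. The conditional variance is at most $K\sum|g|^2/\lambda$. Take expectations.

(c) For $\vartheta\in[-\pi,\pi]^d$, summation by parts and the Poincaré inequality give
$$\Big|\sum_xw(x)e^{-i\vartheta\cdot x}\Big|\le CN^{d/2}\min(N,|\vartheta|^{-1})^k\|\nabla^kw\| .$$
The squared modulus of the Fourier transform of the unit pixel sums to $1$ over $\vartheta+2\pi\mathbb Z^d$. So (b) bounds the expectation by $C\int(1+|\xi|)^{-2\tau-2k}d\xi$, which is finite.

(d) Choose $u_1,\dots,u_m\in C_c^\infty(D)$ such that the $Au_j$ are the unit vectors. Put $w_j=\mathcal R(N^{k-d/2}u_j(\cdot/N))$. By Lemma 5(a), $Q(w_j)\le C_A$ and $\|Iw_j-u_j\|_{L^2}\le C_A/N$. For $f=A^*h$, insert $w=\sum h_jw_j$ into (4). ∎

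### The weights in infinite volume

For the rest of this section the filters are shift invariant.

**Lemma 8.** *There is a stationary ergodic law $\pi^*$, lying between $\pi^-$ and $\pi^+$, with the following property. If $x_N\in\Lambda$ and $\operatorname{dist}(x_N,\Lambda^c)\to\infty$, then $\pi_N$, recentred at $x_N$, converges weakly to $\pi^*$.*

*Proof.* For a cube $\Box$ of side $\ell$, let $V(\Box)$ consist of the functions supported in $\{z:z-\{0,\dots,R\}^d\subset\Box\}$. Consider the vectors $(L_{x,i}w)_{x\in\Box,\,i\le J}$. Let $W^0_\Box$ be the space obtained from $w\in V(\Box)$, and $W_\Box^1$ the space obtained from arbitrary $w$. Their dimensions differ by $O(\ell^{d-1})$. Call their weight laws $\pi^0_\Box$ and $\pi^1_\Box$.

Let $W$ be $W_N$ with $\Box\subset\Lambda$, or either of the two spaces of a larger cube. Then $W$ contains $W_\Box^0\oplus\{0\}$. It is contained in the direct sum of $W^1_\Box$ and the full space on the remaining indices. By Lemma 1, the marginal of $\pi_W$ on $\Box$ lies between $\pi_\Box^1$ and $\pi_\Box^0$. For two disjoint cubes the same holds with product laws.

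Hence $\pi_\Box^1$ increases and $\pi_\Box^0$ decreases as $\Box\uparrow\mathbb Z^d$. The limits $\pi^1\preceq\pi^0$ are stationary and lie between $\pi^-$ and $\pi^+$. Lemma 2(a) gives
$$\ell^d\sum_i\big(\mathbb E_{\pi^1}-\mathbb E_{\pi^0}\big)e^{-t_{0,i}/2}\le C\ell^{d-1}\quad\text{for all large }\ell .$$
So the two sides of a monotone coupling agree, and $\pi^1=\pi^0=:\pi^*$.

The one-cube comparison now gives the stated convergence. The two-cube comparison shows that nonnegative, bounded, continuous, increasing local functions decorrelate under large shifts. These functions span a dense subspace of $L^2(\pi^*)$, so $\pi^*$ is mixing. ∎

From now on $T$ is chosen not to be an atom of any $t_e$ under $\pi^*$. We write $\mathbb E^*$ for expectation under $\pi^*$.

### Two cell problems

Let $g$ and $\xi$ be vectors indexed by the multi-indices of length $k$. Put $P^\xi(x)=\sum\xi_\gamma x^\gamma/\gamma!$, so that $\nabla^kP^\xi=\xi$. Define symmetric matrices $b(\Box)$ and $a(\Box)$ by
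$$g\cdot b(\Box)g=\frac1{|\Box|}\max_w\Big(2\sum_\Box g\cdot\nabla^kw-Q_\Box(w)\Big),\qquad\xi\cdot a(\Box)\xi=\frac1{|\Box|}\min_{\chi\in V(\Box)}Q_\Box(\mathcal RP^\xi+\chi).$$
By (F3) and Lemma 5(b), they are bounded by constant multiples of the averages over $\Box$ of $1/\lambda$ and $\omega$, respectively. So they are uniformly integrable.

Both are continuous in $t$ almost surely under $\pi^*$. The special base points near $\Lambda^c$ affect $a(\Box)$ only if a cluster joins the neighbourhood of $\Box$ to that of $\Lambda^c$. Lemma 8 therefore gives, for cubes of fixed side,
$$\mathbb Eb(\Box)-\mathbb E^*b(\Box)\to0,\qquad\mathbb Ea(\Box)-\mathbb E^*a(\Box)\to0,\tag{9}$$
uniformly as $\operatorname{dist}(\Box,\Lambda^c)\to\infty$.

**Lemma 9.** *Let $\Box_\ell=\{1,\dots,\ell\}^d$, with $\ell$ running through the powers of two. Then $\mathbb E^*b(\Box_\ell)$ decreases to a matrix $\mathbf b$. For every $g$, with $\xi=\mathbf bg$,*
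$$\limsup_\ell\ \xi\cdot\mathbb E^*a(\Box_\ell)\,\xi\le g\cdot\mathbf bg .$$

*Proof.* Let $w_\Box$ be a maximizer in the definition of $b(\Box)$. The mean of $\nabla^kw_\Box$ over $\Box$ is $b(\Box)g$, and $Q_\Box(w_\Box)=|\Box|\,g\cdot b(\Box)g$. If $\Box$ is partitioned into cubes $\Box'$, completing the square gives
$$\sum_{\Box'}Q_{\Box'}(w_\Box-w_{\Box'})=\sum_{\Box'}|\Box'|\,g\cdot b(\Box')g-|\Box|\,g\cdot b(\Box)g .\tag{10}$$
So the expectations decrease.

By (10), $b(\Box_\ell)$ is at most an average of translates of $b(\Box_{\ell'})$ for each $\ell'\le\ell$. The ergodic theorem then gives $\mathbb E^*\big(g\cdot(b(\Box_\ell)-\mathbf b)g\big)_+\to0$. Since the means converge, $b(\Box_\ell)\to\mathbf b$ in $L^1$.

Now split $\Box=\Box_\ell$ into a fixed number of equal dyadic subcubes. Divided by $|\Box|$, the expectation of (10) tends to zero. By (F3) and the Cauchy–Schwarz inequality, the mean of $\nabla^k(w_\Box-P^\xi)$ over each subcube therefore tends to zero in probability. By (7), $\|\nabla^kw_\Box\|_{q_-,\Box}$ is bounded with probability tending to one.

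Along almost surely convergent subsequences, $\nabla^k(w_\Box-P^\xi)$, rescaled to the unit cube, thus tends weakly to zero in $L^{q_-}$. Let $P$ be the normalizing polynomial of (7) for $w_\Box-P^\xi$. Rellich's theorem gives $[w_\Box-P^\xi-P]_\Box\to0$ in probability, at scale $r=\ell$. Lemma 5(b) gives $\mathbb E^*[P^\xi-\mathcal RP^\xi]_\Box\le C|\xi|/\ell$. Hence
$$\psi=w_\Box-\mathcal RP^\xi-P\qquad\text{satisfies}\qquad[\psi]_\Box\to0\ \text{in probability.}$$

Fix a small $\delta>0$. Take a smooth cut-off $\eta$ that vanishes within distance $\delta\ell$ of $\Box^c$ and equals $1$ beyond distance $2\delta\ell$. With probability tending to one, Lemma 6 applies and $\chi=\psi^\eta$ lies in $V(\Box)$. Then
$$L_e(\mathcal RP^\xi+\chi)=\eta_eL_ew_\Box+(1-\eta_e)L_e\mathcal RP^\xi+\zeta_e .$$
Let $Y$ be the boundary layer of $\Box$ of width $3\delta\ell$. By convexity,
$$(\xi\cdot a(\Box)\xi)^{1/2}\le\big(g\cdot b(\Box)g+|\Box|^{-1}Q_Y(\mathcal RP^\xi)\big)^{1/2}+C_\delta[\psi]_\Box .$$
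The layer term has mean at most $C\delta|\xi|^2$. Use the uniform integrability of $a(\Box)$, let $\ell\to\infty$, and then let $\delta\to0$. ∎

### Convergence of the covariance

**Proposition 10.** *The matrix $\mathbf b$ is positive definite. With $\mathbf a=\mathbf b^{-1}$ we have $\Sigma_Nf\to\Sigma f$ in $L^2(D)$ for every $f\in L^2(D)$.*

*Proof.* We use a standard compactness property. If $w_N\in V$ and $\|\nabla^kw_N\|\le1$, then a subsequence of $Iw_N$ converges in $L^2$ to some $u\in H_0^k(D)$, and its $k$-th difference quotients converge weakly to $\partial^ku$.

Tile $\mathbb Z^d$ by cubes $\Box$ of side $\ell$, with corners $x_\Box$.

*Upper bound.* For a vector field $g\in C_c^\infty(D)$ put
$$F(w)=N^{-d/2}\sum_\Box\sum_{x\in\Box}g(x_\Box/N)\cdot\nabla^kw(x).$$
Maximizing separately on each cube bounds the conditional variance of $F(\phi)$ by
$$N^{-d}\sum_\Box|\Box|\,g(x_\Box/N)\cdot b(\Box)g(x_\Box/N).$$
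Apply (9) to this sum. Apply Lemma 7(b) and the compactness property to the functional $\langle f,I\cdot\rangle-F$. Letting $N\to\infty$ and then $\ell\to\infty$ gives
$$\limsup_N\langle f,\Sigma_Nf\rangle^{1/2}\le\Big(\int g\cdot\mathbf bg\Big)^{1/2}+C\sup_{u\in H_0^k,\ \|\partial^ku\|_{L^2}\le1}\Big(\langle f,u\rangle-\int g\cdot\partial^ku\Big).\tag{11}$$

Suppose $\mathbf bg_0=0$ with $g_0\ne0$. Let $g$ be $g_0$ times a bump function, and put $f=(-1)^k\sum\partial^\gamma g_\gamma$. Its Fourier transform shows that $f\ne0$, yet the right side of (11) vanishes. This contradicts Lemma 7(d), so $\mathbf b$ is invertible.

For general $f$, let $g\to\mathbf a\,\partial^k\Sigma f$ in $L^2$. Then (11) gives $\limsup\langle f,\Sigma_Nf\rangle\le\langle f,\Sigma f\rangle$.

*Lower bound.* For $u\in C_c^\infty(D)$ put $\psi=N^{k-d/2}u(\cdot/N)$ and $\xi_\Box=\nabla^k\psi(x_\Box)$. Let $\chi_\Box$ be the minimizer defining $\xi_\Box\cdot a(\Box)\xi_\Box$, and set
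$$w=\mathcal R\psi+\sum_\Box\chi_\Box\in V .$$
Summing over the cubes that meet $B(0,2N)$, we have
$$Q(w)^{1/2}\le\Big(\sum_\Box|\Box|\,\xi_\Box\cdot a(\Box)\xi_\Box\Big)^{1/2}+\Big(\sum_\Box Q_\Box\big(\mathcal R(\psi-P^{\xi_\Box})\big)\Big)^{1/2}.$$
For $x\in\Box$, Lemma 5(b) applies to $\psi-P^{\xi_\Box}$ with $\epsilon=C_u\ell N^{-d/2-1}$. So the last sum has mean $O(\ell^2N^{-2})$.

Since $-\chi_\Box$ is a $Q_\Box$-orthogonal projection of $\mathcal RP^{\xi_\Box}$,
$$\|\chi_\Box\|^2\le C_\ell\max_\Box\lambda^{-1}\,Q_\Box(\mathcal RP^{\xi_\Box}).$$
With Lemmas 4 and 5 this gives $\mathbb E\|w-\psi\|^2\le C_{u,\ell}$. Hence $Iw\to u$ in mean square. Now (4) and (9) yield
$$\liminf_N\langle f,\Sigma_Nf\rangle\ge2\langle f,u\rangle-\int\partial^ku\cdot\mathbb E^*a(\Box_\ell)\,\partial^ku .$$
Let $\ell\to\infty$, using Lemma 9, and take the supremum over $u$. This gives the matching lower bound.

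By polarization, $\Sigma_Nf\to\Sigma f$ weakly. Finally, $\Sigma_Nf=Iw_N$ with $w_N=\mathbb E[\langle f,I\phi\rangle\phi]$. Lemma 7(b) gives $\|\nabla^kw_N\|\le C\|f\|_{L^2}$, so the convergence is strong. ∎

## 3 Convergence rates

The Gaussian approximation needs no shift invariance, and it holds at an algebraic rate.

**Theorem 11.** *Assume only (F1)–(F3). There is $\epsilon>0$, depending on $d,k,p,J,M,K,R$ and $\tau$, such that the following hold for large $N$.*

(a) *There is a coupling of $U_N/\theta_N$ with a centred Gaussian $G_N$ of covariance $\Sigma_N$ for which*
$$\rho_K(U_N/\theta_N,G_N)\le C_\tau N^{-\epsilon}.$$

(b) *Uniformly over all $\alpha_N\ge\alpha_0>0$,*
$$\Big\|u_N^{\rm cm}-\Sigma_NA^*\big(A\Sigma_NA^*+\sigma^2\theta_N^{-2}\big)^{-1}y\Big\|_{L^2}\le C_{A,y,\sigma,\alpha_0}\,N^{-\epsilon}.$$

By Lemma 7(d), the Gaussians $G_N$ do not degenerate.

The main idea is to reweight the law of $t$ by a conditional variance $v$. This lowers the weights. By Lemma 2(b), the total effect on the conditional mean of the penalty is bounded independently of $N$. Lowering one weight adds a dipole to the covariance, and dipoles are almost invisible to macroscopic observables. So the reweighting barely changes the mean of $v$, which means that $v$ has small variance.

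### A variance inequality

Return to the setting of (2), and write $S=S^W$. A *dipole* is a vector $S(t)h'$ where $h'$ is supported on a single index $e$. It minimizes $\sum t_{e'}|z_{e'}|^2$ among all $z\in W$ with the same component $z_e$.

**Lemma 12.** *Let $\mathcal G$ be the intersection of an increasing and a decreasing event. Suppose that on $\mathcal G$ we have $t_e\ge t_0$ for all $e\in\mathcal I$, and $(h\cdot z)^2\le\epsilon_0|z|^2$ for every dipole $z$. Then $v(t)=h\cdot S(t)h$ satisfies*
$$\operatorname{Var}v\le C\epsilon_0\,t_0^{p/2-1}\,\mathbb Ev+2\big(\mathbb Ev^4\big)^{1/2}\,\mathbb P(\mathcal G^c)^{1/2}.$$

The event may also depend on the independent weights outside $\mathcal I$. These are kept fixed in the coupling below.

*Proof.* We may assume $\mathbb Ev>0$. Let $t'$ have law $v\pi_W/\mathbb Ev$. By Lemma 1(a) we may couple so that $t'\le t$. Then
$$\operatorname{Var}v=\mathbb Ev\cdot\mathbb E[v(t')-v(t)],\qquad\mathbb E[\Psi(t')-\Psi(t)]=\frac{\operatorname{Cov}(v,\Psi)}{\mathbb Ev}\le\frac2p .\tag{12}$$
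Also $\Psi(t')\ge\Psi(t)$ always.

Suppose $t,t'\in\mathcal G$. Then the segment between them lies in $\mathcal G$. Let $S_{\cdot e}$ denote the $e$-th block column of $S$. Since $\partial_eS=-S_{\cdot e}S_{\cdot e}^{\mathsf T}$, the matrix $E=S(t')-S(t)$ is an integral of nonnegative multiples of $zz^{\mathsf T}$ over dipoles $z$. Hence
$$v(t')-v(t)\le\epsilon_0\operatorname{tr}E .$$

For a centred Gaussian vector $X$ in $\mathbb R^M$ with covariance $B$,
$$\mathbb E|X|^p=c_p\int_0^\infty\big(1-\det(1+sB)^{-1/2}\big)s^{-1-p/2}ds .$$
If $B\le1/t_0$, the derivative of this expression in a direction $B'\ge0$ is at least
$$\frac{c_p}2\operatorname{tr}B'\int_0^\infty(1+s/t_0)^{-M/2-1}s^{-p/2}ds=c\,t_0^{1-p/2}\operatorname{tr}B' .$$
Apply this to each diagonal block. It gives $\operatorname{tr}E\le Ct_0^{p/2-1}(\Psi(t')-\Psi(t))$. With (12), this yields the first term of the bound.

The exceptional events contribute at most
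$$\mathbb E[v^2;\mathcal G^c]+\mathbb Ev\cdot\mathbb E[v(t');\,t\notin\mathcal G].$$
By Hölder's inequality, each summand is at most $(\mathbb Ev^4)^{1/2}\mathbb P(\mathcal G^c)^{1/2}$. ∎

### Decay of dipoles

For $0<\delta<1/2$, let $\mathcal G_N$ be the event that

- every ball with centre in $B(0,2N)$ and integer radius in $[\sqrt N,2N]$ is regular, and
- $\omega\le N^\delta$ and $\lambda\ge N^{-\delta}$ on $B(0,2N)$.

This event has the form required in Lemma 12. By (3) and Lemma 4, $\mathbb P(\mathcal G_N^c)=O(N^{-q})$ for every $q$.

**Lemma 13.** *There is $\kappa>0$, independent of $\delta$, with the following property. On $\mathcal G_N$, let $w$ minimize $Q$ among the functions in $V$ with a given value of $L_ew$, where $e=(x_0,i)\in\mathcal I$. Then*
$$\|Iw\|_{L^2}^2\le CN^{2\delta-\kappa}\|\nabla^kw\|^2 .$$

*Proof.* Let $F(r)$ be the energy of $w$ at the sites outside $B(x_0,r)$.

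*Step 1: an initial bound.* Call a cluster near if $\bar{\mathcal C}$ meets the stencil of $x_0$. Near clusters lie in $B(x_0,\sqrt N)$, because $\omega(x_0)\le N^\delta$.

Subtract $\Pi_{\mathcal C}w$ from $w$ for all other clusters. The result lies in $V$ and has the same value of $L_e$. Its energy is unchanged on near clusters and is zero on the others. Minimality and Lemma 5(a) give
$$F(\sqrt N)\le CN^\delta\|\nabla^kw\|^2 .$$

*Step 2: hole filling.* Let $r=2^j\lceil\sqrt N\rceil\le N^{3/4}$ and $Z=\{3r<|x-x_0|\le6r\}$. Take a smooth cut-off $\eta$ equal to $1$ on $B(x_0,4r)$ and to $0$ off $B(x_0,5r)$. We consider two cases.

- If $B(x_0,6r)\subset\Lambda$, take $P$ from (7). Then $(w-P)^\eta$ is supported in this ball, so it lies in $V$.
- If $\operatorname{dist}(x_0,\Lambda^c)\le r$, then $w$ vanishes on a subcube of $Z$ of side comparable to $r$. Take $P=0$, so that again $(w-P)^\eta\in V$.

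All but at most three values of $j$ fall under one of these cases. In both, $(w-P)^\eta$ has the same filter outputs as $w$ on $B(x_0,3r)$, and zero outputs off $B(x_0,6r)$. Minimality, Lemma 6 and (7) give
$$F(3r)\le CQ_Z(w)=C\big(F(3r)-F(6r)\big).$$
Thus $F(6r)\le(1-1/C)F(3r)$. Iteration gives $F(6N^{3/4})\le CN^{-\kappa}F(\sqrt N)$, and we may assume $\kappa\le1/8$.

*Step 3: conclusion.* Since $\lambda\ge N^{-\delta}$, the sum of $|\nabla^kw|^2$ outside $B(x_0,6N^{3/4})$ is at most $CN^{2\delta-\kappa}\|\nabla^kw\|^2$. Apply Hölder's inequality separately inside and outside this ball. It gives
$$N^d\|\nabla^kw\|^2_{q_-,B(0,2N)}\le C\big(N^{-1/8}+N^{2\delta-\kappa}\big)\|\nabla^kw\|^2 .$$
Now use (8). ∎

### Proofs of the theorems

*Proof of Theorem 11.* Take $\delta=\kappa/6$. Apply Lemma 12 to the functional $w\mapsto\langle f,Iw\rangle$, with $t_0=N^{-\delta}$ and $\epsilon_0=CN^{2\delta-\kappa}\|f\|_{L^2}^2$. Its hypothesis holds by Lemma 13 and (F3). The moments of $v$ are bounded by Lemma 7(a). Hence
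$$\operatorname{Var}\langle f,\Sigma_N^tf\rangle\le CN^{-\kappa/2}\|f\|_{L^2}^4 .$$
Polarization gives
$$\mathbb E\big|\langle f,(\Sigma_N^t-\Sigma_N)f'\rangle\big|\le CN^{-\kappa/4}\|f\|_{L^2}\|f'\|_{L^2}.\tag{13}$$

(a) Choose $\tau_1>\max(d,\tau)$. The embedding $\iota:L^2(D)\to H^{-\tau_1}$ has singular values $s_j=O(j^{-\tau_1/d})$, so they are summable. Let $f_j$ be its singular vectors in $L^2(D)$.

Realize $I\phi$ and $G_N$ by applying the square roots of $\iota\Sigma_N^t\iota^*$ and $\iota\Sigma_N\iota^*$ to one white noise, independent of $t$. The Powers–Størmer inequality [13] states that $\|B_1^{1/2}-B_2^{1/2}\|_{\rm HS}^2\le\|B_1-B_2\|_{\rm tr}$ for positive operators. Therefore
$$\mathbb E\|I\phi-G_N\|^2_{H^{-\tau_1}}\le\sum_{i,j}s_is_j\,\mathbb E\big|\langle f_i,(\Sigma_N^t-\Sigma_N)f_j\rangle\big|\le CN^{-\kappa/4}.\tag{14}$$
By Lemma 7(c), both fields have bounded second moments in $H^{-\tau_0}$ for some $\tau_0<\tau$. Interpolation gives an algebraic mean square rate in $H^{-\tau}$, and so the Ky Fan bound.

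(b) Here constants may depend on $A,y,\sigma,\alpha_0$. Put
$$\beta=\sigma^2/\theta_N^2,\qquad\Gamma=A\Sigma_N^tA^*,\qquad\bar\Gamma=\mathbb E\Gamma .$$
Given $t$, the model is Gaussian. The density of the data is then proportional to
$$\mathcal L(\Gamma)=(1+\beta)^{m/2}\det(\Gamma+\beta)^{-1/2}\exp\Big(-\frac\beta{2\sigma^2}\,y\cdot(\Gamma+\beta)^{-1}y\Big),$$
and the conditional mean is $\Sigma_N^tA^*(\Gamma+\beta)^{-1}y$. So the difference to be estimated equals
$$\mathbb E\Big[\Sigma_N^tA^*\Big(\frac{\mathcal L(\Gamma)}{\mathbb E\mathcal L(\Gamma)}(\Gamma+\beta)^{-1}y-(\bar\Gamma+\beta)^{-1}y\Big)\Big].\tag{15}$$

On $\mathcal G_N$, Lemma 7 gives $\|\Sigma_N^t\|\le C$ and $c\le\Gamma\le C$. After adjusting the constants, the same bounds hold for $\bar\Gamma$. On this convex set of matrices, $\mathcal L$ is bounded above and below, and $(\Gamma+\beta)^{-1}y$ is bounded. Both are Lipschitz in $\Gamma$. All of this is uniform in $\beta>0$.

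Off $\mathcal G_N$ we use $\mathcal L\le(1+1/\beta)^{m/2}$ and $\|(\Gamma+\beta)^{-1}\|\le1/\beta$. These bounds are polynomial in $N$, since $\alpha_N\ge\alpha_0$. As $\|\Sigma_N^t\|$ has bounded moments, $\mathcal G_N^c$ contributes $O(N^{-q})$ for every $q$.

Now (13) gives $\mathbb E\mathcal L(\Gamma)=\mathcal L(\bar\Gamma)+O(N^{-\kappa/4})$. It then bounds the norm of (15) by $CN^{-\kappa/4}$. ∎

*Proof of Theorem 3.* Repeat (14) with the pair $\Sigma_N,\Sigma$, using the same white noise. By Proposition 10 and dominated convergence, $G_N\to G$ in mean square in $H^{-\tau_1}$. The bound of Lemma 7(c) passes to $G$ by Fatou's lemma, so the convergence also holds in $H^{-\tau}$. Together with Theorem 11(a), this proves (a).

By Theorem 11(b) and Proposition 10,
$$u_N^{\rm cm}\to\Sigma A^*\big(A\Sigma A^*+\sigma^2/\theta^2\big)^{-1}y ,$$
with limit zero if $\theta=0$. The matrix $A\Sigma A^*$ is invertible, so the case $\theta=\infty$ is included. This is the minimizer described in (b). ∎

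## 4 Examples

**Total variation.** Take $p=k=1$. Conditions (F1)–(F3) hold for the isotropic filter $\nabla u(x)$ and for the anisotropic filters $\nabla_iu(x)$. The critical parameter choice is $\alpha_N\asymp\sqrt n$ in every dimension $d\ge2$, and the limit is a Gaussian free field. For $d=2$ the convergence holds in $H^{-\tau}$ for every $\tau>0$.

| Parameter choice | Prior | Limit of the conditional mean |
|---|---|---|
| $\alpha_N/\sqrt n\to0$, $\inf\alpha_N>0$ | diverges | $H_0^1$ solution of $Au=y$ with least energy |
| $\alpha_N/\sqrt n\to\bar\alpha\in(0,\infty)$ | Gaussian free field | minimizer of $\lvert Au-y\rvert^2+\frac14\bar\alpha^2\sigma^2\mathcal E(u)$ |
| $\alpha_N/\sqrt n\to\infty$ | collapses to $0$ | $0$ |

The first row includes fixed $\alpha$, the usual choice in total variation regularization. There the limit of the conditional mean fits the noisy data exactly. In the other two rows, every Tikhonov minimizer satisfies $\Phi_N(u)\le|y|^2/(\alpha_N\sigma^2)\to0$, so it tends to zero in $L^1$.

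**Nonconvex and higher-order penalties.** Theorem 3 applies to $\sum_x|\nabla u(x)|^p$ with $p<1$, although this prior is not log-concave. It also applies, with $k=2$, to the Frobenius norm of the discrete Hessian.

**Spatially adapted weights.** Theorem 11 applies to $\sum_xc_{x,N}|\nabla u(x)|$ for arbitrary weights $c_{x,N}$ between two positive constants. The conditional mean is asymptotically linear in the data even if the weights have no limit.

**Wavelet penalties.** Penalize the detail coefficients of the undecimated Haar transform on a fixed number of the finest levels, with fixed positive weights. The finest filters vanish simultaneously only when $u$ is constant on their stencil, so (F1)–(F3) hold with $k=1$. The normalized prior therefore has a Gaussian limit. The Besov priors of [7, 9] fall outside (F1) because they use an unbounded number of scales.

**Limitations.** The exponent $\epsilon$ is not explicit, and $\mathbf a$ is given only through the cell problems. No rate is proved for $\Sigma_N\to\Sigma$. Only zero boundary values on a cube are treated.
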